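\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ep}{\varepsilon}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\mix}{\mathrm{mix}}
\newcommand{\rmse}{\operatorname{RMSE}}

\title{Transport Quasi-Monte Carlo Is Universal for Shifted Nets\\ but Not for Scrambled Nets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Transport quasi-Monte Carlo estimates an expectation by pushing randomized low-discrepancy points through a map from the unit cube to the target distribution. Existing guarantees assume growth conditions on the derivatives of the map, and leave open which targets have a good map. We show that the answer depends on the randomization. For digital shifts, no condition on the growth of the derivatives is needed. In dimension $d\ge2$, every smooth map whose output has finite moments can be composed with a volume-preserving diffeomorphism of the cube, arbitrarily close to the identity, so that the root mean square error is $O(n^{-1+\ep})$ for all smooth integrands of moderate growth. Hence every positive smooth density with finite moments has an exact diffeomorphic transport with this rate. A measurable version holds for every probability distribution. For scrambling, the statement is false. We construct a smooth, nearly Gaussian target for which scrambled Sobol' points estimate the first two moments with error at least $n^{-1/2-1/d-\ep}$. This holds for every measurable transport from a cube of any dimension, even with importance weights.
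\end{abstract}

\section{Introduction}

Many computations in statistics reduce to an expectation $\mu=\E_{x\sim p}[f(x)]$ under a distribution $p$ on $\R^d$. Averaging over $n$ independent samples gives a root mean square error (RMSE) of order $n^{-1/2}$. Randomized quasi-Monte Carlo (RQMC) often improves this to $O(n^{-1+\ep})$ for every $\ep>0$, but it produces points $u_0,u_1,\ldots$ that are uniform on the unit cube. To reach $p$, one takes a map $\tau$ that pushes the uniform distribution forward to $p$ and averages $f(\tau(u_i))$.

Whether the fast rate survives depends on $\tau$. Basu and Owen~\cite{BO} gave conditions on the mixed derivatives of $\tau$ under which it does. Aistleitner and Dick~\cite{AD15} and Li, Kang and Hickernell~\cite{LKH} showed that natural transformations need not preserve discrepancy, and Andral~\cite{An} found limited gains with standard normalizing flows. Liu~\cite{Liu} introduced a family of flows that satisfy Owen's boundary growth condition~\cite{O06,HZW}, and obtained the rate $O(n^{-1+\ep})$ for scrambled nets under the assumption that the flow reproduces $p$ exactly. Zeng and Chen~\cite{ZC} and Chen and Yu~\cite{CY} extended this analysis to flow matching and diffusion maps with importance weights. They assume growth bounds on the map, and exponential or Gaussian decay of all derivatives of $p$ up to order $d$.

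These are sufficient conditions on a given map. They do not tell us whether a given target has a good map at all. For $d\ge2$ a target has many exact transports, since $\tau\circ\sigma$ has the same pushforward as $\tau$ whenever $\sigma$ preserves volume. This paper asks how much that freedom can achieve.

Our first contribution is that, for digitally shifted nets, it removes the growth conditions on the map. Let $\tau$ be any $C^d$ map on the open cube whose output has finite moments of all orders. Theorem~\ref{thm:main} provides one volume-preserving $C^\infty$ diffeomorphism $\sigma$ such that
\[
\rmse\Big(\frac1n\sum_{i<n}f\big(\tau(\sigma(u_i))\big)\Big)=O(n^{-1+\ep})
\]
for every $f\in C^d$ whose derivatives grow at most polynomially, and for a somewhat larger class. The map $\sigma$ depends on neither $f$ nor $n$, and the implied constant does not involve the derivatives of $\tau$. It follows that every positive smooth density with finite moments has an exact diffeomorphic transport that gives unbiased, equally weighted estimates with this rate. If the map may be merely measurable, every probability distribution is covered (Theorem~\ref{thm:borel}).

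Our second contribution is that no such theorem holds for scrambled nets, the randomization used in \cite{Liu,ZC,CY}. Theorem~\ref{thm:lower} gives a smooth density, within one percent of the Gaussian density, for which every exact transport estimates the mean with RMSE at least $n^{-1/2-1/d-\ep}$. It also gives a strongly log-concave example with the bound $n^{-1/2-3/d-\ep}$. These bounds cover all measurable maps, so they apply to every architecture and training method. On these targets, for $d\ge3$ and $d\ge7$ respectively, the best transport for shifted points beats the best transport for scrambled points by a power of $n$.

The closest work on the positive side concerns point sets. Every distribution has $n$-point sets with discrepancy $(\log n)^{O(d)}/n$ \cite{Be,AD14,ABN}, and vector balancing also yields randomized QMC rules~\cite{BJ}. We take the use of vector balancing from that literature. The new difficulty is that one smooth map must serve a continuum of shifted copies of a prescribed sequence, at all sample sizes. On a compact set such a map can rearrange points only down to some finite scale, and the error must stay small when the points are much denser than that scale. A measure-theoretic relative, for finitely many bounded integrands and freely chosen dynamics, is the vector-valued Kwapie\'n theorem of \cite{BBBS}.

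Section~\ref{sec:back} collects background. Section~\ref{sec:maps} describes the maps from which $\sigma$ is built, and Section~\ref{sec:theory} proves the upper bounds. Section~\ref{sec:lower} proves the lower bound. Section~\ref{sec:prac} treats inexact maps and explains why the construction is not yet a practical algorithm.

\section{Background}\label{sec:back}

\subsection{Digital sequences and randomization}

We identify points of $[0,1)^d$ with their binary digits, ignoring a null set, and write $\oplus$ for digitwise addition modulo 2. A \emph{dyadic box} of shape $(\ell_1,\ldots,\ell_d)$ is obtained by prescribing the first $\ell_j$ digits of coordinate $j$ for each $j$. A function \emph{depends on $m$ leading digits} if it is constant on the boxes of some shape with $\sum_j\ell_j\le m$. A \emph{character} is a finite product of functions of the form $(-1)^{\text{digit}}$.

A \emph{digital $(t,d)$-sequence} consists of distinct digit strings $a_0,a_1,\ldots$ that depend linearly on the binary digits of the index, such that for $k\ge t$ the group $P_k=\{a_i:i<2^k\}$ has exactly $2^t$ points in each dyadic box of volume $2^{t-k}$. The Sobol' sequence is an example; see~\cite{DP}. Every coset $P_k\oplus\Delta$ has two properties that we use repeatedly.
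\begin{itemize}
\item[(N1)] A dyadic box of volume $2^{-m}$ contains at most $\max(2^t,2^{k-m})$ of its points.
\item[(N2)] It integrates exactly every function that depends on $k-t$ leading digits.
\end{itemize}

A \emph{digital shift} sets $u_i=a_i\oplus\Delta$ with one uniform random $\Delta$. \emph{Scrambling}~\cite{O95} instead exchanges the two halves of every dyadic interval of every coordinate, independently with probability $1/2$. In both cases each $u_i$ is uniform.

Except in Section~\ref{sec:lower}, we fix a digital $(t,d)$-sequence and use a digital shift. Let $\rmse_n(h)$ be the RMSE of $n^{-1}\sum_{i<n}h(u_i)$ as an estimate of $\int h$, and let $\cE_k(h)=2^k\rmse_{2^k}(h)$. These are seminorms. The first $n$ points split into cosets of groups $P_k$ with distinct $k$, so
\begin{equation}\label{eq:basic}
\cE_k(h)\le2^k\|h\|_2,\qquad n\,\rmse_n(h)\le\sum_{2^k\le n}\cE_k(h).
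\end{equation}

For $h\in C^d([0,1]^d)$, put $\|h\|_\mix=\sum_{v\subseteq1:d}\|\partial^vh\|_1$, where $\partial^v$ differentiates once in each variable of $v$. Applying $\sup|\phi|\le\int_0^1(|\phi|+|\phi'|)$ in each variable shows that $\|h\|_\infty\le\|h\|_\mix$, and that the Hardy--Krause variation is at most $2^d\|h\|_\mix$. The Koksma--Hlawka inequality and the discrepancy bound for nets~\cite{DP} therefore give
\begin{equation}\label{eq:KH}
\cE_k(h)\le C(k+1)^d\|h\|_\mix .
\end{equation}
Unless stated otherwise, $C$ depends only on $d$, $t$ and the dimension $D$ of the range of the map under discussion. We write $\|\cdot\|_{C^r}$ for the largest supremum norm of a partial derivative of order at most $r$. For a box $B$, let $A_B$ be the increasing coordinatewise affine map from the cube onto $B$.

\begin{lemma}[Restriction to a box]\label{lem:box}
Let $B$ be a dyadic box of volume $2^{-m}$ and let $h$ be bounded. If $k\le m+t$, then $\cE_k(h\one_B)\le2^t\sup_B|h|$. There is a digital $(t,d)$-sequence, independent of $h$, whose seminorms $\cE^B$ satisfy $\cE_k(h\one_B)=\cE^B_{k-m}(h\circ A_B)$ for all $k\ge m+t$.
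\end{lemma}

\begin{proof}
The first claim follows from (N1). Let $B_0$ be the box of the same shape at the origin, which is a subgroup. For $k\ge m+t$, deleting the $m$ prescribed digits from the points of $P_k\cap B_0$ gives a group $P^B_{k-m}$ of order $2^{k-m}$. These groups are nested and inherit the net property. Complete the chain arbitrarily below index $t$, and choose a basis adapted to it to obtain a digital sequence. Given the corresponding $m$ digits of $\Delta$, the set $\{a\in P_k:a\oplus\Delta\in B\}$ is a fixed coset of $P_k\cap B_0$. The other digits of $\Delta$ are still uniform, which proves the identity.
\end{proof}

In particular, if $h$ agrees on each cube $Q$ of a dyadic grid with a $C^d$ function on the closure of $Q$, then \eqref{eq:KH} gives
\begin{equation}\label{eq:pKH}
\cE_k(h)\le C(k+1)^d\sum_Q\|h\circ A_Q\|_\mix .
\end{equation}

\subsection{Transport maps}

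An \emph{exact transport} for $p$ is a measurable map $\tau$ such that $\tau(u)\sim p$ when $u$ is uniform on the cube. More generally, a \emph{weighted transport} is a pair of measurable maps $\tau:(0,1)^s\to\R^d$ and $w:(0,1)^s\to(0,\infty)$ such that $\int(f\circ\tau)\,w=\E_p[f]$ for all bounded measurable $f$. We require that $|\tau|$ and $w$ have finite moments of all orders. For a diffeomorphism onto $\R^d$, the weight is $w=(p\circ\tau)\,|\det J_\tau|$. The self-normalized estimator is
\begin{equation}\label{eq:snis}
\hat\mu_n=\frac{\sum_{i<n}w(u_i)f(\tau(u_i))}{\sum_{i<n}w(u_i)},
\end{equation}
which is the plain average when $w\equiv1$.

\subsection{Vector balancing}

The Beck--Fiala theorem~\cite{BF} states that finitely many real vectors $z_b$ with $\|z_b\|_1\le A$ admit signs $\omega_b\in\{-1,1\}$ such that $\|\sum_b\omega_bz_b\|_\infty\le2A$. The number of coordinates does not enter. Countably many coordinates are also allowed, since one of the finitely many sign patterns must work for infinitely many truncations.

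\section{Transport maps for shifted nets}\label{sec:maps}

We build $\sigma$ from two kinds of volume-preserving maps. The first permutes small cubes, and the second makes such a permutation smooth.

\paragraph{Tree rearrangements.}
Read the digits of $u$ in interlaced order: the first digits of all coordinates, then the second digits, and so on. Comparing these strings lexicographically defines the \emph{digit order} on the cube. Every dyadic cube is an interval in this order. A binary word $b$ of length $|b|=m$ determines a dyadic box $[b]$ of volume $2^{-m}$, in which each coordinate has at least $\lfloor m/d\rfloor$ prescribed digits.

Given signs $\omega_b$, one for each word, let $\theta$ flip digit $m+1$ of $u$ exactly when $\omega_b=-1$, where $b$ consists of the first $m$ digits of $u$. The map $\theta$ preserves volume. It sends $[b]$ onto a box $[\theta b]$, which depends only on the signs of words shorter than $b$. If $\omega_b=1$ for $|b|\ge dL$, then $\theta$ permutes the dyadic cubes of side $2^{-L}$ by translations. We call any such permutation by translations a \emph{cube permutation}.

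For a bounded function $G$, let $E_mG$ be its average on each box $[b]$ with $|b|=m$. Let $\delta G(b)$ be half the difference between its averages on $[b0]$ and $[b1]$. Let $e_m(u)$ be $1$ or $-1$ according as digit $m+1$ of $u$ is $0$ or $1$. Telescoping gives
\begin{equation}\label{eq:tree}
(E_{m_0}G)(\theta u)=\int G+\sum_{m<m_0}\sum_{|b|=m}\omega_b\,\delta G(\theta b)\,e_m(u)\one_{[b]}(u).
\end{equation}
Once the earlier signs are fixed, the term of level $m$ is linear in the signs of that level.

\paragraph{Gaussian twists.}
Let $d\ge2$, let $B$ be an axis-parallel box in the cube, and let $i\ne j$. The \emph{half-turn} $\rho$ reflects coordinates $i$ and $j$ through the center of $B$ inside $B$, and is the identity outside. To smooth it, fix a $C^\infty$ function $\kappa$ equal to $\pi$ on $(-\infty,0]$ and to $0$ on $[1,\infty)$. For $S\ge1$, let $U_S:\R^d\to\R^d$ rotate $(z_i,z_j)$ by the angle $\kappa(|z|^2-S)$. Define
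\[
\rho_S=A_B\circ\Phi\circ U_S\circ\Phi^{-1}\circ A_B^{-1}
\]
in the interior of $B$, and $\rho_S(u)=u$ elsewhere. Here $\Phi$ is the Gaussian CDF, applied to each coordinate. Approximating cube permutations by smooth half-turns is classical; see~\cite{BG}. Conjugation by $\Phi$, which we borrow from the sandwich layers of~\cite{Liu}, makes the cost of the approximation only logarithmic in its accuracy.

\begin{lemma}[Cost of smoothing]\label{lem:twist}
The map $\rho_S$ is a volume-preserving $C^\infty$ diffeomorphism, equal to the identity outside a compact subset of the interior of $B$. It agrees with $\rho$ outside a set of volume at most $Ce^{-S/4}$. There is a constant $C_B$ such that $\|G\circ\rho_S\|_\mix\le C_BS^{2d}\|G\|_{C^d}$ for all $G\in C^d([0,1]^d)$.
\end{lemma}

\begin{proof}
The diffeomorphism $U_S$ acts as a rotation on each sphere about the origin, so it preserves the standard Gaussian measure. It is the identity for $|z|^2\ge S+1$. It negates $z_i$ and $z_j$ for $|z|^2\le S$, and the Gaussian measure of $\{|z|^2>S\}$ is at most $2^{d/2}e^{-S/4}$. This proves the first two claims.

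On the ball $|z|^2\le S+1$, the derivatives of $U_S$ of order $q\ge1$ are $O(S^q)$. Hence the derivatives of $\tilde G=G\circ A_B\circ\Phi\circ U_S$ of order at most $d$ are bounded there by $CS^d\|G\|_{C^d}$. Under the substitution $y=\Phi(z)$,
\[
|\partial_y^v(\tilde G\circ\Phi^{-1})|\,dy=|\partial_z^v\tilde G|\prod_{l\notin v}\Phi'(z_l)\,dz .
\]
The ball has volume $O(S^{d/2})$, and outside its image $G\circ\rho_S=G$. The last claim follows.
\end{proof}

\section{Theoretical analysis}\label{sec:theory}

We first choose the signs so that all cosets of all the groups $P_k$ are balanced at once. For a map on the closed cube, this gives a cube permutation with an error bound independent of the map. We then smooth the permutation, and patch the resulting diffeomorphisms together over the open cube. Until Section~\ref{sec:borel}, $d\ge2$, $D\ge1$ and $r=\max(d,D)$.

\subsection{Choice of signs}

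For a level $m$, a coset $P_k\oplus\Delta$ and a character $\chi$, define
\[
\nu(b)=\sum_{u\in(P_k\oplus\Delta)\cap[b]}\chi(u)e_m(u)\quad(|b|=m),\qquad
\Sigma_m(G)=\sum_{|b|=m}\omega_b\,\nu(b)\,\delta G(\theta b).
\]
Multiplying \eqref{eq:tree} by $\chi$ and summing over the coset gives
\begin{equation}\label{eq:sum}
\sum_{u\in P_k\oplus\Delta}\chi(u)(E_{m_0}G)(\theta u)=\Big(\int G\Big)\sum_{u\in P_k\oplus\Delta}\chi(u)+\sum_{m<m_0}\Sigma_m(G).
\end{equation}

\begin{lemma}[Simultaneous balancing]\label{lem:bal}
For each $k\ge0$, let $\mathcal X_k$ be a set of at most $A(k+1)^d$ characters. For each $m\ge0$, let $\mathcal F_m$ be a countable family of functions with $\sum_{G\in\mathcal F_m}|G|\le A$ almost everywhere. Then there are signs such that
\[
|\Sigma_m(G)|\le4A^2(k+1)^{d+2}\|\nu\|_\infty
\]
for all $m$, $k$, $\Delta$, $\chi\in\mathcal X_k$ and $G\in\mathcal F_m$.
\end{lemma}

\begin{proof}
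Suppose the signs below level $m$ have been chosen. Let a bar denote projection onto the first $m$ digits, and fix $k$ and $\chi$. The vector $\nu$ is supported on the coset $\bar P_k\oplus\bar\Delta$. If $\Delta'$ gives the same coset, then $\Delta'=\Delta\oplus a\oplus z$ with $a\in P_k$ and $\bar z=0$, so replacing $\Delta$ by $\Delta'$ multiplies $\nu$ by the sign $\chi(z)e_m(z)$. It is therefore enough to keep one $\nu$ for each coset of $\bar P_k$, and these vectors have disjoint supports. Discard those that vanish.

For $|b|=m$, let $z_b$ have the coordinates
\[
(k+1)^{-d-2}\,\frac{\nu(b)}{\|\nu\|_\infty}\,\delta G(\theta b),
\]
indexed by $k$, $\chi\in\mathcal X_k$, the coset, and $G\in\mathcal F_m$. Since $\sum_G|\delta G(\theta b)|\le A$, we have $\|z_b\|_1\le A^2\sum_k(k+1)^{-2}\le2A^2$. The Beck--Fiala theorem gives the signs of level $m$.
\end{proof}

To balance all smooth integrands together, we expand them in local polynomials. For a half-open dyadic cube $R\subseteq[0,1)^D$ with side $2^{-j}$ and lower corner $c_R$, and a multi-index $|\alpha|<r$, put $\phi_{R,\alpha}(x)=\one_R(x)(2^j(x-c_R))^\alpha$. Derivatives of piecewise polynomials always mean derivatives of the piece that contains the point.

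\begin{lemma}[Multilevel Taylor expansion]\label{lem:taylor}
Let $\|g\|_{C^r([0,1]^D)}\le1$. For each $\ell\ge0$ there is a function $g_\ell=\sum c_{R,\alpha}\phi_{R,\alpha}$, involving only cubes of side at least $2^{-\ell}$, such that $\sum|c_{R,\alpha}|\le C(\ell+1)$ and $|\partial^\lambda(g-g_\ell)|\le C2^{-\ell(r-|\lambda|)}$ for $|\lambda|\le r$.
\end{lemma}

\begin{proof}
On each cube $R$ of side $2^{-\ell}$, let $g_\ell$ be the Taylor polynomial of $g$ of degree $r-1$ at $c_R$. Taylor's theorem gives the derivative bounds. These imply that the coefficients of $g_j-g_{j-1}$ on a cube of side $2^{-j}$ are $O(2^{-jr})$. There are $2^{jD}\le2^{jr}$ such cubes. Summing over $j\le\ell$, with $g_{-1}=0$, gives the coefficient bound.
\end{proof}

\subsection{Maps on the closed cube}

The next proposition is the main step. Its permutation has a fixed finite resolution, but its bound holds for every $k$.

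\begin{proposition}[A balanced permutation]\label{prop:perm}
For every $C^d$ map $T:[0,1]^d\to(0,1)^D$ there is a cube permutation $\Pi$ such that
\[
\cE_k(g\circ T\circ\Pi)\le C(k+1)^{2d+5}\|g\|_{C^r}
\]
for all $k\ge0$ and $g\in C^r([0,1]^D)$. The constant does not depend on $T$.
\end{proposition}

\begin{proof}
\emph{Step 1: sorting.}
Fix an integer $L\ge(1+\|T\|_{C^d})^d$, and put $M=dL$. Let $c(u)$ be the lower corner of the dyadic cube of side $2^{-L}$ containing $u$, and let $y(u)=2^L(u-c(u))$. Choose a cube permutation $\Pi_0$ of this grid so that $x(u)=T(c(\Pi_0u))$ is nondecreasing for the digit orders on $[0,1)^d$ and $[0,1)^D$. We will take $\Pi=\Pi_0\circ\theta$.

For a multi-index $|\beta|<d$, the chain rule gives
\[
\frac{\partial^\beta(g\circ T)(c(\Pi_0u))}{\beta!}=\sum_{|\lambda|\le|\beta|}q_{\beta,\lambda}(u)\,\partial^\lambda g(x(u))=:\Gamma_\beta g(u).
\]
The coefficients do not depend on $g$ and satisfy $|q_{\beta,\lambda}|\le C\Lambda_\beta$, where $\Lambda_0=1$ and $\Lambda_\beta=L$ for $\beta\ne0$. The same sum defines $\Gamma_\beta$ on piecewise polynomials. Each $\Gamma_\beta g$ is constant on the grid cubes.

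\emph{Step 2: the signs.}
Let $e_{j,0}=1$, and for $s\ge1$ let $e_{j,s}$ be the character of digit $L+s$ of coordinate $j$. Then $y_j=\frac12-\sum_{s\ge1}2^{-s-1}e_{j,s}$. Writing $y^\beta=y_{j_1}\cdots y_{j_{|\beta|}}$, we obtain
\begin{equation}\label{eq:walsh}
y^\beta=\sum_{\mathbf s\in\{0,\ldots,k\}^{|\beta|}}\pm\,2^{-|\mathbf s|-|\beta|}\chi_{\beta,\mathbf s}+O(2^{-k}),\qquad \chi_{\beta,\mathbf s}=\prod_ie_{j_i,s_i},
\end{equation}
where $|\mathbf s|=\sum_is_i$. For $\beta=0$ the only term is the character $1$. Let $\mathcal X_k$ consist of these characters for all $|\beta|<d$. The total number of terms is at most $C(k+1)^{d-1}$.

With $\ell=\lfloor m/d\rfloor$, let $\mathcal F_m$ consist of the functions
\[
\frac{2^{-\ell|\beta|}}{(\ell+1)\Lambda_\beta}\,\Gamma_\beta\phi_{R,\alpha},\qquad |\beta|<d,\quad|\alpha|<r,\quad R\text{ of side at least }2^{-\ell}.
\]
Their absolute values sum to at most $C$, because $|\partial^\lambda\phi_{R,\alpha}|\le C2^{\ell|\lambda|}\one_R$ and each point lies in $\ell+1$ of the cubes $R$. Take the signs of Lemma~\ref{lem:bal} for $|b|<M$, and set all other signs to $1$. This defines $\Pi$, independently of $g$ and $k$.

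\emph{Step 3: the error of one term.}
Let $\|g\|_{C^r}\le1$, let $\chi=\chi_{\beta,\mathbf s}$ be a term of \eqref{eq:walsh}, and let $m<M$. Apply Lemma~\ref{lem:bal} to the terms of $g_\ell$. For the remainder $g-g_\ell$, use the trivial bound $|\Sigma_m(G)|\le2^m\|\nu\|_\infty\|G\|_\infty$. By Lemma~\ref{lem:taylor},
\[
|\Sigma_m(\Gamma_\beta g)|\le C\Lambda_\beta2^{\ell|\beta|}\|\nu\|_\infty\big[(k+1)^{d+2}(\ell+1)^2+2^{m-\ell r}\big].
\]
Here $2^{m-\ell r}\le2^d$, since $r\ge d$.

We next bound $\|\nu\|_\infty$. The function $\chi e_m\one_{[b]}$ has integral zero, because $\chi$ involves none of the first $M$ digits. It depends on $m+1+(L-\ell)|\beta|+|\mathbf s|$ leading digits. By (N2), $\nu=0$ unless $k-m\le t+(L-\ell)|\beta|+|\mathbf s|$. In either case (N1) gives
\begin{equation}\label{eq:nu}
\|\nu\|_\infty\le2^{t+(L-\ell)|\beta|+|\mathbf s|}.
\end{equation}
The powers $2^{\ell|\beta|}$ cancel, and so
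\[
2^{-L|\beta|-|\mathbf s|}\,|\Sigma_m(\Gamma_\beta g)|\le C\Lambda_\beta(k+1)^{d+2}(m+1)^2 .
\]

Similarly, $\chi$ depends on $L|\beta|+|\mathbf s|$ leading digits. The quantity $|\sum_{u\in P_k\oplus\Delta}\chi(u)-2^k\int\chi|$ is at most $2^k$, and vanishes if $k\ge t+L|\beta|+|\mathbf s|$. It is therefore at most $2^{t+L|\beta|+|\mathbf s|}$. For $m_0\le M$, the function $\chi\cdot(E_{m_0}G)\circ\theta$ has integral $\int\chi\int G$, because its factors involve disjoint digits. Since $|\Gamma_\beta g|\le C\Lambda_\beta$, identity \eqref{eq:sum} yields
\begin{equation}\label{eq:term}
2^{-L|\beta|-|\mathbf s|}\,\cE_k\big(\chi_{\beta,\mathbf s}\cdot(E_{m_0}\Gamma_\beta g)\circ\theta\big)\le C\Lambda_\beta(k+1)^{d+2}(m_0+1)^3 .
\end{equation}

\emph{Step 4: small samples, $k\le L/2$.}
Let $G=\Gamma_0g=g\circ x$. Then $|g\circ T\circ\Pi-G\circ\theta|\le CL2^{-L}\le C2^{-k}$. Put $m_0=\min(M,(D+2)k)$. We claim that $\|G-E_{m_0}G\|_2\le C2^{-k}$.

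If $m_0=M$, the difference is zero. Otherwise, since $x$ is monotone, there are at most $2^{Dk}$ boxes $[b]$ with $|b|=m_0$ on which $x$ meets more than one dyadic cube of side $2^{-k}$. Their total volume is at most $2^{-2k}$. On every other box, $G$ varies by at most $C2^{-k}$. This proves the claim. By \eqref{eq:basic}, and \eqref{eq:term} with $\beta=0$, we get $\cE_k(g\circ T\circ\Pi)\le C(k+1)^{d+5}$.

\emph{Step 5: large samples, $k>L/2$.}
Cube permutations preserve $y(u)$. Taylor expansion on each grid cube thus gives
\[
g\circ T\circ\Pi=\sum_{|\beta|<d}2^{-L|\beta|}\,y^\beta\cdot(\Gamma_\beta g)\circ\theta+h_0 .
\]
Since $\|g\circ T\|_{C^d}\le CL$, we have $\|h_0\circ A_Q\|_\mix\le CL2^{-dL}$ on each of the $2^{dL}$ cubes. By \eqref{eq:pKH}, $\cE_k(h_0)\le CL(k+1)^d$.

Now substitute \eqref{eq:walsh}. Its remainder contributes at most $CL$, by \eqref{eq:basic}. Each of the at most $C(k+1)^{d-1}$ other terms is bounded by \eqref{eq:term} with $m_0=M$. The total is at most $CL^4(k+1)^{2d+1}$, and $L<2k$.
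\end{proof}

\begin{proposition}[A balanced diffeomorphism]\label{prop:diff}
For every $C^d$ map $T:[0,1]^d\to(0,1)^D$ there is a volume-preserving $C^\infty$ diffeomorphism $\sigma$ of the cube, equal to the identity near the boundary, such that
\[
\cE_k(g\circ T\circ\sigma)\le C(k+1)^{3d+3}\|g\|_{C^r}
\]
for all $k\ge0$ and $g\in C^r([0,1]^D)$.
\end{proposition}

\begin{proof}
Take $\Pi$ from Proposition~\ref{prop:perm}. Two grid cubes adjacent along axis $i$ can be exchanged by translation using three half-turns in a plane $(i,j)$: first that of their union, then that of each cube. Such exchanges generate all cube permutations. Hence $\Pi=\rho^1\circ\cdots\circ\rho^J$ almost everywhere, where the $\rho^j$ are half-turns that map grid cubes to grid cubes by translations and coordinate reflections. We set $\sigma=\rho^1_{S_1}\circ\cdots\circ\rho^J_{S_J}$, and choose $S_1,\ldots,S_J$ in this order.

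Let $\|g\|_{C^r}\le1$, $G_0=g\circ T$ and $G_j=G_{j-1}\circ\rho^j_{S_j}$. Then $g\circ T\circ\sigma-g\circ T\circ\Pi=\sum_jH_j$, where
\[
H_j=\big(G_{j-1}\circ\rho^j_{S_j}-G_{j-1}\circ\rho^j\big)\circ\rho^{j+1}\circ\cdots\circ\rho^J .
\]
The norm $\|G_{j-1}\|_{C^d}$ has a bound that depends on neither $g$ nor $S_j$. Coordinate reflections preserve $\|\cdot\|_\mix$, and rescaling a grid cube multiplies it by at most $2^{dL}$. Thus Lemma~\ref{lem:twist}, together with \eqref{eq:basic} and \eqref{eq:pKH}, gives
\[
\cE_k(H_j)\le K_j\min\big\{2^ke^{-S_j/8},\;S_j^{2d}(k+1)^d\big\},
\]
where $K_j$ is independent of $g$, $k$ and $S_j,\ldots,S_J$.

If $k\le S_j/16$, the minimum is at most $e^{-S_j/16}$. Otherwise it is at most $16^{2d+1}(k+1)^{3d+1}/S_j$. A sufficiently large $S_j$ therefore gives $\cE_k(H_j)\le2^{-j}(k+1)^{3d+1}$ for all $k$. Sum over $j$, and note that $2d+5\le3d+3$.
\end{proof}

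\subsection{Error rate of the transported estimator}

We can now drop every assumption on the behavior of the map near the boundary.

\begin{theorem}[Uniform bound for bounded maps]\label{thm:bdd}
Let $T:(0,1)^d\to(0,1)^D$ be any $C^d$ map and let $\eta>0$. There is a volume-preserving $C^\infty$ diffeomorphism $\sigma$ of $(0,1)^d$ with $|\sigma(u)-u|_\infty\le\eta$ such that
\[
\rmse_n(g\circ T\circ\sigma)\le C\,\|g\|_{C^r}\,\frac{(\log2n)^{4d+4}}{n}
\]
for all $n\ge1$ and $g\in C^r([0,1]^D)$. The constant depends only on $d$, $D$, $t$ and $\eta$.
\end{theorem}

\begin{proof}
Fix $j_0\ge2$ with $2^{-j_0}\le\eta$. Partition $(0,1)$ into the intervals $[2^{-j-1},2^{-j})$ and $[1-2^{-j},1-2^{-j-1})$ for $j\ge j_0$, and dyadic intervals of length $2^{-j_0}$ in between. Their products form a locally finite partition of $(0,1)^d$ into dyadic boxes whose closures lie in the open cube.

For each box $B$, apply Proposition~\ref{prop:diff} to $T\circ A_B$ and the sequence of Lemma~\ref{lem:box}, obtaining $\sigma_B$. Let $\sigma=A_B\circ\sigma_B\circ A_B^{-1}$ on $B$. Each piece is the identity near the boundary of its box, so $\sigma$ is a volume-preserving $C^\infty$ diffeomorphism. It moves each coordinate by at most $\eta$.

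Let $h=g\circ T\circ\sigma$ with $\|g\|_{C^r}\le1$, and let $k\ge j_0$. At most $(2^{j_0}+2k)^d$ boxes have all sides at least $2^{-k}$. For each of them, Lemma~\ref{lem:box} gives $\cE_k(h\one_B)\le C(k+1)^{3d+3}$. The remaining boxes lie in $2d$ dyadic slabs of volume $2^{-k}$, and together contribute at most $2d\cdot2^t$. Thus $\cE_k(h)\le C(k+1)^{4d+3}$. This bound is trivial for $k<j_0$, and \eqref{eq:basic} completes the proof.
\end{proof}

For unbounded maps we need a condition on the integrand. For $f\in C^r(\R^D)$, let
\[
W_f(\varrho)=\max_{|\lambda|\le r}\ \sup_{|x|\le\varrho+1}|\partial^\lambda f(x)| .
\]
Call $f$ \emph{moderate} for a random vector $X$ if $W_f(|X|)$ has finite moments of all orders. When $X$ has finite moments, this includes every $f$ whose derivatives up to order $r$ grow polynomially. When $X$ has Gaussian tails, it also includes exponentials of linear functions.

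\begin{theorem}[Main theorem]\label{thm:main}
Let $d\ge2$ and $\eta>0$. Let $\tau:(0,1)^d\to\R^D$ be a $C^d$ map such that $X=\tau(u)$ has finite moments of all orders. There is a volume-preserving $C^\infty$ diffeomorphism $\sigma$ of $(0,1)^d$ with $|\sigma(u)-u|_\infty\le\eta$ such that
\[
\rmse_n(f\circ\tau\circ\sigma)=O(n^{-1+\ep})
\]
for every $\ep>0$ and every $f\in C^{\max(d,D)}(\R^D)$ that is moderate for $X$. The implied constant depends on $\tau$ and $f$ only through moments of $|X|$ and $W_f(|X|)$.
\end{theorem}

\begin{proof}
Let $\Theta$ apply $x\mapsto\frac12+\frac1\pi\arctan x$ to each coordinate, and take $\sigma$ from Theorem~\ref{thm:bdd} for $T=\Theta\circ\tau$. Given $n\ge2$, choose $\varrho\ge0$ with $\PP(|X|>\varrho)\le n^{-4}\le\PP(|X|\ge\varrho)$. By Markov's inequality, $\varrho$ and $W_f(\varrho)$ are $O(n^{4/q})$ for every $q$.

Let $0\le\zeta\le1$ be a smooth cutoff that equals 1 for $|x|\le\varrho$, vanishes for $|x|\ge\varrho+1$, and has derivatives bounded independently of $\varrho$. The function $g=(\zeta f)\circ\Theta^{-1}$ has compact support in $(0,1)^D$, and $\|g\|_{C^r}\le C(\varrho+2)^{2r}W_f(\varrho)$. Taking $q$ large, Theorem~\ref{thm:bdd} bounds the RMSE for $\zeta f$ by $O(n^{-1+\ep})$. The RMSE for $(1-\zeta)f$ is at most
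\[
\|f(X)\one_{\{|X|>\varrho\}}\|_2\le\|f(X)\|_4\,n^{-1}. \qedhere
\]
\end{proof}

\begin{corollary}[Every smooth target has a QMC transport]\label{cor:exact}
Let $d\ge2$, and let $p$ be a positive $C^\infty$ density on $\R^d$ with finite moments of all orders. There is an exact transport $\tau:(0,1)^d\to\R^d$ for $p$ that is a $C^\infty$ diffeomorphism and has the following property. For every $f\in C^d(\R^d)$ that is moderate for $X\sim p$, the estimator $n^{-1}\sum_{i<n}f(\tau(u_i))$ is unbiased and has RMSE $O(n^{-1+\ep})$ for every $\ep>0$.
\end{corollary}

\begin{proof}
Greene and Shiohama~\cite{GS} proved that two smooth positive volume forms with the same finite total volume on a connected oriented noncompact manifold are related by a diffeomorphism. Apply this on $\R^d$ to $p$ and the Gaussian density, and compose with $\Phi^{-1}$. This gives a smooth exact transport, to which we apply Theorem~\ref{thm:main}.
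\end{proof}

\begin{remark}[The exponent is optimal]
The standard deviation of $h(u_n)$ is at most $n\rmse_n(h)+(n+1)\rmse_{n+1}(h)$. Hence no exact transport has RMSE $o(n^{-1})$ along all $n$ unless $f$ is almost surely constant; compare~\cite{O16}. We have not optimized the logarithmic factors.
\end{remark}

\subsection{Arbitrary distributions}\label{sec:borel}

If the map need not be smooth, we can continue the tree indefinitely. We then need no assumption on the target, and we control the star discrepancy itself.

\begin{theorem}[Measurable transports]\label{thm:borel}
Let $d\ge1$. Every Borel probability measure $p$ on $\R^d$ has an exact transport $\tau$ on $(0,1)^d$ such that, for almost every shift and all $n\ge1$,
\[
\sup_{x\in\R^d}\Big|\frac1n\sum_{i<n}\one\{\tau(u_i)\le x\}-p((-\infty,x])\Big|\le C\,\frac{(\log_2 2n)^C}{n}.
\]
\end{theorem}

\begin{proof}
By Sklar's theorem~\cite{Sk}, $p$ is the image of a random vector $Y$ with uniform marginals under the marginal quantile functions. It suffices to treat $Y$ and boxes anchored at the origin. Let $Z:[0,1)^d\to[0,1)$ interlace digits, and let $F^{-1}$ be the quantile function of $Z(Y)$. The map $\gamma=Z^{-1}\circ F^{-1}\circ Z$ is defined almost everywhere, is an exact transport for $Y$, and is monotone in the digit order.

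Put $m_k=(d+1)k$. Let $B_k$ be the union of the boxes $[b]$ with $|b|=m_k$ on which $\gamma$ meets more than one dyadic cube of side $2^{-k}$. By monotonicity, $B_k$ has volume at most $2^{-k}$. Apply Lemma~\ref{lem:bal} with $\mathcal X_k=\{1\}$. Let every $\mathcal F_m$ consist of the functions $(k+1)^{-2}\one_{B_k}$ for $k\ge0$, and the functions $\prod_j(\ell_j+1)^{-2}\,\one_R\circ\gamma$ for all dyadic boxes $R$ of all shapes $(\ell_j)$. Set $\tau=\gamma\circ\theta$.

As in \eqref{eq:nu}, $\|\nu\|_\infty\le2^t$. A half-open anchored box $A$ with its corner on the grid of mesh $2^{-k}$ is a disjoint union of at most $(k+1)^d$ dyadic boxes with all $\ell_j\le k$. So for $G=\one_A\circ\gamma$ and for $G=\one_{B_k}$, identity \eqref{eq:sum} gives
\[
\Big|\sum_{u\in P_k\oplus\Delta}(E_{m_k}G)(\theta u)-2^k\int G\Big|\le C(k+1)^C .
\]
The case $G=\one_{B_k}=E_{m_k}G$ shows that at most $C(k+1)^C$ of the points $\theta u$ lie in $B_k$. Almost everywhere outside $B_k$, we have $\one_A\circ\gamma=E_{m_k}(\one_A\circ\gamma)$. Hence the counting error for $A$ is at most $C(k+1)^C$.

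Any anchored box lies between two such grid boxes whose probabilities differ by at most $d2^{-k}$. Splitting the first $n$ points into cosets finishes the proof.
\end{proof}

\section{A lower bound for scrambled nets}\label{sec:lower}

Lemma~\ref{lem:bal} works because the shifted copies of a digital net are equal or disjoint. Scrambled copies overlap in many ways, and we now show that no map can serve all of them.

Call a sequence in $[0,1)^s$ \emph{separated} if there is an integer $t\ge0$ such that, for every $k$, no dyadic box of volume $2^{-k-t}$ contains two of its first $2^k$ points. Sobol' and Niederreiter sequences in base 2 are separated. Indeed, by Tezuka~\cite{Te}, there are positive integers $d_1,\ldots,d_s$ such that a box of shape $(\ell_j)$ with $d_j\mid\ell_j$ contains exactly one of the first $2^{\sum\ell_j}$ points. Rounding each $\ell_j$ down shows that $t=\sum_j(d_j-1)$ works.

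The following lemma is a consequence of Owen's Haar analysis of scrambling~\cite{O97}.

\begin{lemma}[Small variance forces low complexity]\label{lem:haar}
For each $s$, $t$ and $k\ge1$ there is a subspace $V_k$ of $L^2((0,1)^s;\R^{d+1})$, of dimension at most $C_{d,s,t}\,2^kk^s$, with the following property. For the first $n=2^k$ scrambled points of any sequence separated with parameter $t$, and every $F\in L^2$,
\[
\E\Big|\frac1n\sum_{i<n}F(u_i)-\int F\Big|^2\ge\frac1n\operatorname{dist}(F,V_k)^2 .
\]
\end{lemma}

\begin{proof}
Use the orthonormal tensor Haar basis in each component. Let $V_k$ be spanned by the basis functions whose support has volume greater than $2^{-k-t}$. Counting shapes gives the dimension bound. Scrambling preserves separation, so the support of any other basis function contains at most one of the $n$ points. Its sample mean therefore has variance $1/n$.

It remains to see that the sample means of distinct basis functions are orthogonal. Choose a coordinate in which their factors differ. Of these two factors, take a nonconstant one with the shortest support $I$. The other factor is constant on $I$. Exchanging the halves of $I$ preserves the law of the scrambled points, negates one basis function and fixes the other.
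\end{proof}

Let $\varphi$ be the standard Gaussian density on $\R^d$.

\begin{theorem}[No transport rescues scrambling]\label{thm:lower}
Let $d\ge1$, let $\alpha\ge0$ be an integer, and let $0<\eta<1/2$. There is a $C^\infty$ density $p=(1+\xi)\varphi$ with $\|\xi\|_{C^\alpha}\le\eta$ that has the following property. For every $s$, every scrambled separated sequence in $[0,1)^s$, every weighted transport for $p$ and every $\ep>0$, the estimator \eqref{eq:snis} for $f(x)=(x,|x|^2)$ satisfies
\[
\big(\E|\hat\mu_n-\mu|^2\big)^{1/2}\ge n^{-\frac12-\frac{\alpha+1}{d}-\ep}
\]
for all sufficiently large $n=2^k$. For exact transports, the same bound holds for $f(x)=x$.
\end{theorem}

The proof shows that there are too many targets for all of them to have transports close to $V_k$. Bump constructions of this kind are standard in minimax theory~\cite{NB}, and Ullrich~\cite{Ul} uses a related counting argument to find measures with large discrepancy.

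\begin{proof}
In Steps 1 and 2, constants depend only on $d$, $\alpha$ and $\eta$. Later they may also depend on $s$ and $t$.

\emph{Step 1: a family of targets.}
For $j\ge1$, let $z_j=\sqrt{\log(j+1)}$ and $\varrho_j=z_{j+1}-z_j$, so that $cj^{-2}\le\varrho_j\le1$. Divide the cube $K_j=[z_j,z_{j+1}]\times[0,\varrho_j]^{d-1}$ into $2^{jd}$ cubes of side $\delta_j=2^{-j}\varrho_j$. Fix a nonzero $\psi\in C_c^\infty((0,1)^d)$ orthogonal to all polynomials of degree at most two, such as a third derivative of a bump function. Let $\psi_{j,i}$ be its dilated and translated copy on the $i$th small cube of $K_j$. For signs $\omega=(\omega_{j,i})$, define
\[
p_\omega=\varphi+c_0\sum_{j\ge1}j^{-1}\delta_j^\alpha\sum_i\omega_{j,i}\psi_{j,i}.
\]
The sum is locally finite, so $p_\omega$ is smooth. On $K_j$ we have $|x|^2\le\log(j+2)+d$, so the derivatives of $1/\varphi$ up to order $\alpha$ are at most $Cj$. A small $c_0>0$ therefore ensures $\|p_\omega/\varphi-1\|_{C^\alpha}\le\eta$. Each $p_\omega$ is a density with $\mu=(0,d)$.

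\emph{Step 2: different targets have distant transports.}
To a weighted transport for $p_\omega$, associate the mean-zero function
\[
F=(F_1,F_2)=\big(w\tau,\;w(|\tau|^2-d)\big).
\]
Since $F_2^2+4d|F_1|^2=w^2(|\tau|^2+d)^2$, the weight
\[
w=\frac{(F_2^2+4d|F_1|^2)^{1/2}-F_2}{2d}
\]
is a Lipschitz function of $F$.

Suppose that $\omega$ and $\omega'$ differ in at least a quarter of the $2^{jd}$ signs of block $j$. Let $F$ and $F'$ come from weighted transports for $p_\omega$ and $p_{\omega'}$ on the same cube. Put $\zeta=\delta_j\sum_i(\omega_{j,i}-\omega'_{j,i})\psi_{j,i}$. Then
\[
\int\zeta\,(p_\omega-p_{\omega'})\ge c\,j^{-1}\delta_j^{\alpha+1}\varrho_j^d .
\]
Also $|\zeta|+|\nabla\zeta|\le C$, and $|x|\le Cj$ on the support of $\zeta$. Hence $(w,z)\mapsto w\,\zeta(z/w)$ has gradient bounded by $Cj$ on the half-space $w>0$. Because $\int\zeta p_\omega=\int w\,\zeta(F_1/w)$, the left side of the last display is at most $Cj\|F-F'\|_2$. We conclude that
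\begin{equation}\label{eq:sep}
\|F-F'\|_2\ge5r_j,\qquad r_j=c\,j^{-C}2^{-j(\alpha+1)} .
\end{equation}

\emph{Step 3: counting.}
Draw the signs independently and uniformly. Fix $s$ and $t$, and let $j=j(k)$ be the least integer with $2^{jd}\ge2^kk^{s+2}$. By the volume bound for coverings in $V_k$, the set
\[
\mathcal A_k=\{F:\|F\|_2\le2^k,\ \operatorname{dist}(F,V_k)\le r_j\}
\]
is covered by at most $(1+2^{k+1}/r_j)^{\dim V_k}\le\exp(C2^kk^{s+1})$ balls of radius $2r_j$.

Consider all $\omega$ that have a weighted transport with $F$ in a given ball. By \eqref{eq:sep}, their $j$th blocks lie within Hamming distance $2^{jd}/4$ of one fixed pattern. By Hoeffding's inequality, this Hamming ball has probability at most $\exp(-2^{jd}/8)$. Thus the $\omega$ that have some $F\in\mathcal A_k$ lie in an event of probability at most
\[
\exp\big(C2^kk^{s+1}-2^kk^{s+2}/8\big).
\]
This is summable in $k$, and there are countably many pairs $(s,t)$. By the Borel--Cantelli lemma, almost every $\omega$ lies in only finitely many of these events for each pair.

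Fix such an $\omega$, and take $p=p_\omega$. Any given weighted transport has $\|F\|_2\le2^k$ for large $k$, and hence $\operatorname{dist}(F,V_k)>r_{j(k)}$ for large $k$. By Lemma~\ref{lem:haar}, the sample mean $\bar F_n$ satisfies
\begin{equation}\label{eq:low}
\E|\bar F_n|^2\ge c\,k^{-C}n^{-1-2(\alpha+1)/d}.
\end{equation}

\emph{Step 4: self-normalization.}
We have $\bar F_n=\bar w_n(\hat\mu_n-\mu)$, where $\bar w_n$ is the sample mean of $w$. Therefore
\[
\E|\bar F_n|^2\le n^{\ep}\,\E|\hat\mu_n-\mu|^2+\|F\|_4^2\;\PP(\bar w_n>n^{\ep/2})^{1/2}.
\]
The last term decays faster than every power of $n$, since $\|\bar w_n\|_q\le\|w\|_q$ for all $q\ge1$. Together with \eqref{eq:low}, this proves the first claim.

For exact transports, repeat Steps 2 and 3 with $F=(\tau,0)$. Inequality \eqref{eq:sep} then follows directly from $|\nabla\zeta|\le C$, and \eqref{eq:low} is the required bound. Almost every $\omega$ satisfies both conclusions.
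\end{proof}

\begin{remark}[Consequences]
With $\alpha=0$, the exponent is $\frac12+\frac1d$, the rate of ordinary stratified sampling for Lipschitz integrands. With $\alpha=2$ and small $\eta$, the Hessian of $-\log p$ is uniformly close to the identity, and the exponent is $\frac12+\frac3d$. These exponents are below one for $d\ge3$ and $d\ge7$ respectively. In those dimensions, the targets have no exact transport that satisfies the growth condition of~\cite{Liu}, since such a map would estimate the mean at the rate $O(n^{-1+\ep})$. Yet Corollary~\ref{cor:exact} applies to both targets. Their derivatives of order above $\alpha$ are unbounded in the tails, so there is no conflict with \cite{ZC,CY}.
\end{remark}

\section{Practical considerations}\label{sec:prac}

\subsection{Importance sampling}

A trained flow matches its target only approximately. The main theorem covers this case, because the weight can be treated as one more output of the map.

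\begin{corollary}[Inexact maps]\label{cor:is}
Let $(\tau,w)$ be a weighted transport for $p$ on $(0,1)^d$, where $d\ge2$ and both maps are $C^d$. There is a volume-preserving $C^\infty$ diffeomorphism $\sigma$ such that the estimator \eqref{eq:snis} based on $(\tau\circ\sigma,w\circ\sigma)$ has RMSE $O(n^{-1+\ep})$, for every $\ep>0$ and every $f\in C^{d+1}(\R^d)$ whose derivatives up to order $d+1$ grow at most polynomially.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:main} to the map $(\tau,w)$ into $\R^{d+1}$, with the integrands $(x,w)\mapsto w(f(x)-\mu)$ and $(x,w)\mapsto w$. Their sample means $N_n$ and $\bar w_n$ have expectations 0 and 1, and RMSE $O(n^{-1+\ep})$. When $\bar w_n\ge1/2$, we have $|\hat\mu_n-\mu|\le2|N_n|$.

The complementary event has probability $O(n^{-2+2\ep})$ by Chebyshev's inequality. On it, the error is at most $\max_{i<n}|f(\tau(\sigma(u_i)))-\mu|$, whose $L^q$ norm is $O(n^{1/q})$. By H\"older's inequality, this event contributes $O(n^{-1+\ep+3/q})$ to the RMSE. Both $\ep>0$ and $q>2$ are arbitrary.
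\end{proof}

\subsection{Parametrization and cost}

The maps $\tau$ and $\tau\circ\sigma$ have the same pushforward and the same distribution of importance weights. The Kullback--Leibler objective used to train flows therefore cannot distinguish between them. Moreover, the only increasing triangular diffeomorphism of the cube that preserves volume is the identity. Using the freedom studied here thus requires non-triangular layers, such as the twists of Section~\ref{sec:maps}, and a training objective that involves the point set.

Our upper bounds are existence theorems. The map $\sigma$ is tailored to the generating matrices of the sequence, the grids in Proposition~\ref{prop:perm} are very large, and the logarithmic factors grow with the dimension. The results count evaluations of $f$, not the work needed to construct or evaluate $\sigma$. Whether a useful rearrangement can be learned at moderate cost remains open.

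\end{document}
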